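# A midpoint identity and a short convergence proof for the double-proximal augmented Lagrangian method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Bai, Rao, Han and Sun for the double-proximal augmented Lagrangian method (DP-ALM). The setting is a finite-dimensional convex problem with constraint $Ax=b$ whose Lagrangian has a saddle point. The parameters satisfy $\beta>0$, $0<\gamma<2$ and $\tau r>\frac{2+\gamma}{4}\beta\rho(A^\top A)$, which covers the whole range of the original theorem. We express the primal step through the midpoint of two shifted multipliers and the sum of two consecutive residuals. Three expansions of squares then give an exact energy identity, and monotonicity of the subdifferential turns it into a decrease of the distance to every saddle point. No predictor, auxiliary parameter, block matrix or cross-term estimate is needed for global convergence. The same identity gives the nonergodic rate with an explicit constant and, under the original parameter condition, the ergodic bound with its original constant.

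**Keywords:** convex optimization, augmented Lagrangian method, proximal term, energy identity, convergence rate

**Mathematics Subject Classification (2010):** 65K10, 65Y20, 90C25

## 1 Introduction

The problem studied in this paper is

$$\min\ \theta(x)\qquad\text{s.t. } Ax=b,\ x\in\mathbb X. \tag{1}$$

Here $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, the set $\mathbb X\subseteq\mathbb R^n$ is closed and convex, and $\theta$ is a proper lower semicontinuous convex function that is finite somewhere on $\mathbb X$. Basis pursuit, constrained least squares and consensus optimization all have this form. We assume throughout that the Lagrangian

$$L(x,\lambda)=\theta(x)-\langle\lambda,Ax-b\rangle$$

has a saddle point in $\Omega=\mathbb X\times\mathbb R^m$.

### 1.1 Notations and definitions

We write $w=(x,\lambda)$ and denote the set of saddle points by $\Omega^*$. The number $\rho=\rho(A^\top A)$ is the largest eigenvalue of $A^\top A$, and $\|x\|_P^2=\langle Px,x\rangle$ for a symmetric matrix $P$. The function $f$ equals $\theta$ on $\mathbb X$ and $+\infty$ elsewhere, and $\partial f$ is its subdifferential.

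### 1.2 Related work

The augmented Lagrangian method (ALM) is due to Hestenes [8] and Powell [11]. He, Ma and Yuan [6] allowed an indefinite proximal term in its subproblem and found the sharp threshold $(2+\gamma)/4$ for dual stepsize $\gamma\in(0,2)$. They use a prediction-correction form and estimate the indefinite term by constraint residuals. The squared residual in our energy goes back to their argument.

For $\gamma=1$ the threshold corresponds to the stepsize bound $4/3$ for the Chambolle–Pock method [4]; see He, Ma, Xu and Yuan [5] and Li and Yan [10]. The proof in [5] introduces a predictor depending on a parameter $\alpha$ and four block matrices $Q,M,H,G$, and then shows that $H$ and $G$ are positive definite. Bai, Rao, Han and Sun [1] carry out a proof of this type for DP-ALM and every $\gamma\in(0,2)$.

Banert, Upadhyaya and Giselsson [2] treat general saddle-point problems, and their result also implies global convergence of DP-ALM. They combine four subgradient inequalities with a Lyapunov function containing function values and consecutive iterates.

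The shortest argument we know is in the proof of Proposition 4.2 of Jiang [9], written for semidefinite programs and $\gamma=1$. It starts from a proximal point form with an indefinite preconditioner and corrects the metric. It then proves that the new metric is positive definite and absorbs the remaining cross term by Young's inequality.

### 1.3 The algorithm and contributions

For $\beta>0$, the method of [1] adds $\frac{\tau\beta}{2}\|A(x-x^k)\|^2$ and $\frac\tau2\|x-x^k\|_D^2$ to the Lagrangian, where $D=r\mathbf I-\beta A^\top A$. These two terms sum to $\frac{\tau r}{2}\|x-x^k\|^2$, so the iteration is

$$\text{(DP-ALM)}\quad\begin{cases}x^{k+1}=\arg\min\limits_{x\in\mathbb X}\big\{\theta(x)-\langle\lambda^k,Ax\rangle+\frac{\tau r}{2}\|x-x^k\|^2\big\},\\[2pt] \lambda^{k+1}=\lambda^k-\beta\big[\gamma(Ax^{k+1}-b)+A(x^{k+1}-x^k)\big].\end{cases}\tag{2}$$

The starting point is arbitrary. The hypothesis in [1] is that, for some $\alpha\in\mathbb R$,

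$$0<\gamma<2,\qquad r>\beta\rho,\qquad \tau>\tau_\alpha:=\frac{(\alpha-\gamma/2)^2}{2-\gamma}+\frac{2+\gamma}{4}.\tag{3}$$

Whatever the value of $\alpha$, this implies

$$0<\gamma<2,\qquad \tau r>\frac{2+\gamma}{4}\,\beta\rho.\tag{4}$$

Our contributions are as follows.

♣ **Global convergence from an exact identity.** We prove [1, Theorem 1] under (4). The proof consists of Lemma 1, Lemma 2 and Section 3.1. Both the energy and its decrease appear directly as sums of squares, and (4) says that their weights are positive. The separate definiteness arguments of [1, 5, 9] and the cross-term estimates of [6, 9] are therefore not needed.

♣ **Both rates from the same identity.** Evaluating the identity at an arbitrary test point gives [1, Theorem 2] for every $\alpha$ allowed by (3). Applying it to the increments of the iterates gives [1, Theorem 3].

The convergence theorem is known, and so is the norm we use. It is the $H$-norm of [1] at $\alpha=\gamma/2$, which for $\gamma=1$ appears in [5, 9]. Those two papers also use the shifted multiplier $\lambda+\beta Ax$. What we add is the midpoint form in Lemma 1 and the proof that it makes possible.

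### 1.4 Connections with some primal-dual methods

The following observations are not used in the proofs.

- Scheme (2) is the Chambolle–Pock method with primal stepsize $1/(\tau r)$, dual stepsize $\gamma\beta$ and extrapolation parameter $1/\gamma$. Under this identification, (4) is the condition of [2].
- In the variables $x^k$ and $\lambda^k+\beta(Ax^k-b)$, scheme (2) is the proximal ALM of [6] with proximal matrix $\tau r\mathbf I-\beta A^\top A$.

## 2 Technical preliminaries

### 2.1 Variational characterization

We use two elementary properties of a proper lower semicontinuous convex function $f$; see [3]. First, $\partial f$ is monotone: $\langle g-g',x-x'\rangle\ge0$ whenever $g\in\partial f(x)$ and $g'\in\partial f(x')$. Second, the graph of $\partial f$ is closed. Both follow directly from the subgradient inequality and lower semicontinuity.

By the definition of a saddle point,

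$$w^*\in\Omega^*\iff A^\top\lambda^*\in\partial f(x^*)\ \text{ and }\ Ax^*=b.\tag{5}$$

The assumption $\Omega^*\neq\emptyset$ is also the one used in the proofs of [1]. It is necessary for convergence to a point of $\Omega^*$, and it does not follow from solvability of (1) alone. For example, minimizing $x_1$ subject to $x_2=0$ over $\mathbb X=\{x\in\mathbb R^2: x_1^2\le x_2\}$ admits no multiplier.

### 2.2 Basic identities and properties

Set

$$P=\tau r\mathbf I-\frac{2+\gamma}{4}\beta A^\top A,\qquad c=\frac{2-\gamma}{4}\beta .$$

Under (4) we have $P\succ0$ and $c>0$, so

$$\|(x,\lambda)\|_{\mathcal E}^2:=\|x\|_P^2+c\|Ax\|^2+\frac1{\gamma\beta}\|\lambda+\beta Ax\|^2$$

defines a norm. Along the iteration we write

$$d^k=x^{k+1}-x^k,\qquad e^k=Ax^k-b,\qquad \mu^k=\lambda^k+\beta e^k,\qquad y^k=\lambda^k-\frac{2+\gamma}{4}\beta Ad^k .$$

**Lemma 1 (midpoint form).** *The iterates of (2) satisfy*

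$$\mu^k-\mu^{k+1}=\gamma\beta e^{k+1},\qquad y^k=\frac{\mu^k+\mu^{k+1}}{2}-c\,(e^k+e^{k+1}),\tag{6}$$

*and*

$$g^k:=A^\top y^k-Pd^k=A^\top\lambda^k-\tau r\,d^k\ \in\ \partial f(x^{k+1}).\tag{7}$$

*Proof.* Since $Ad^k=e^{k+1}-e^k$, the first equation in (6) is the dual update. It gives

$$\frac{\mu^k+\mu^{k+1}}2-c(e^k+e^{k+1})=\lambda^k+(\beta-c)e^k-\Big(\frac{\gamma\beta}2+c\Big)e^{k+1}.$$

Both coefficients in parentheses equal $\frac{2+\gamma}{4}\beta$, so the right-hand side is $y^k$. The equality in (7) follows from the definitions of $y^k$ and $P$. The inclusion is the optimality condition of the primal step. ■

**Lemma 2 (energy identity).** *Let $x^k\in\mathbb R^n$ and $e^k,\mu^k,y^k\in\mathbb R^m$ be any sequences satisfying (6). For fixed $(x,\mu)\in\mathbb R^n\times\mathbb R^m$, put*

$$E_k=\|x^k-x\|_P^2+c\|e^k\|^2+\frac{1}{\gamma\beta}\|\mu^k-\mu\|^2,\qquad R_k=\|x^{k+1}-x^k\|_P^2+c\|e^k+e^{k+1}\|^2 .$$

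*Then*

$$E_k-E_{k+1}-R_k=2\langle y^k-\mu,e^{k+1}\rangle-2\langle P(x^{k+1}-x^k),x^{k+1}-x\rangle.\tag{8}$$

*Proof.* Expanding squares, and using the first equation of (6) in the last line, we have

$$\begin{aligned}
\|x^k-x\|_P^2-\|x^{k+1}-x\|_P^2-\|x^{k+1}-x^k\|_P^2&=-2\langle P(x^{k+1}-x^k),x^{k+1}-x\rangle,\\
c\big(\|e^k\|^2-\|e^{k+1}\|^2-\|e^k+e^{k+1}\|^2\big)&=-2c\langle e^k+e^{k+1},e^{k+1}\rangle,\\
\tfrac1{\gamma\beta}\big(\|\mu^k-\mu\|^2-\|\mu^{k+1}-\mu\|^2\big)&=\langle\mu^k+\mu^{k+1}-2\mu,e^{k+1}\rangle .
\end{aligned}$$

Add the three lines and use the second equation of (6). ■

## 3 Convergence analysis

### 3.1 Global convergence

**Theorem 1.** *Assume $\Omega^*\ne\emptyset$ and (4); in particular, (3) suffices. Then the sequence $\{w^k\}$ generated by DP-ALM converges to a point of $\Omega^*$, and hence $\|w^k-w^{k+1}\|\to0$.*

*Proof.* Let $w^*\in\Omega^*$ and take $(x,\mu)=(x^*,\lambda^*)$ in Lemma 2. Since $e^k=A(x^k-x^*)$, we have $E_k=\|w^k-w^*\|_{\mathcal E}^2$, and the right-hand side of (8) equals

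$$2\langle g^k-A^\top\lambda^*,x^{k+1}-x^*\rangle.$$

This is nonnegative by (5), (7) and monotonicity. Thus

$$\|w^{k+1}-w^*\|_{\mathcal E}^2+\|d^k\|_P^2+c\|e^k+e^{k+1}\|^2\le\|w^k-w^*\|_{\mathcal E}^2 .\tag{9}$$

It follows that $\{w^k\}$ is bounded, $d^k\to0$ and $e^k+e^{k+1}\to0$. Hence also $2e^k=(e^k+e^{k+1})-Ad^k\to0$.

Let $w^\infty$ be a cluster point. Then $Ax^\infty=b$, and passing to the limit in (7) along the corresponding subsequence gives $A^\top\lambda^\infty\in\partial f(x^\infty)$. So $w^\infty\in\Omega^*$. By (9), the sequence $\|w^k-w^\infty\|_{\mathcal E}$ is nonincreasing. It has a subsequence tending to zero, so it tends to zero. ■

**Remark 1.** The constants need not be guessed. The difference between $\lambda^k$ and the midpoint $\frac12(\mu^k+\mu^{k+1})$ is $\frac{\gamma\beta}{2}e^{k+1}-\beta e^k$. Splitting it into a difference and a sum of residuals gives

$$\frac{2+\gamma}{4}\beta\,(e^{k+1}-e^k)-\frac{2-\gamma}{4}\beta\,(e^{k+1}+e^k).$$

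The first part is subtracted from the proximal term, which produces the threshold for $\tau r$. The second part decreases the energy when $\gamma<2$.

### 3.2 Ergodic convergence rate

The ergodic bound of [1] is stated in terms of objects that depend on $\alpha$. They are the multipliers

$$\tilde\lambda^k=\lambda^k-\beta(e^{k+1}+\alpha Ad^k)$$

and the quadratic form

$$\|(x,\lambda)\|_H^2=\tau r\|x\|^2-\alpha\beta\|Ax\|^2+\frac1{\gamma\beta}\|\lambda+\beta Ax\|^2,$$

whose matrix is denoted by $H=QM^{-1}$ there. Under (3) this form is positive definite, because $\tau_\alpha-\alpha=(1-\alpha)^2/(2-\gamma)\ge0$.

**Theorem 2.** *Assume (3). For an integer $T\ge0$ let*

$$x_T=\frac1{T+1}\sum_{k=0}^Tx^{k+1},\qquad \lambda_T=\frac1{T+1}\sum_{k=0}^T\tilde\lambda^k .$$

*Then*

$$L(x_T,\lambda)-L(x,\lambda_T)\le\frac{\|w-w^0\|_H^2}{2(T+1)}\qquad\text{for all } w=(x,\lambda)\in\Omega.\tag{10}$$

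The left-hand side equals $\theta(x_T)-\theta(x)+\langle w_T-w,\mathcal J(w)\rangle$, where $w_T=(x_T,\lambda_T)$ and $\mathcal J(w)=(-A^\top\lambda,Ax-b)$. So (10) is exactly inequality (26) of [1].

*Proof.* We may assume $\theta(x)<\infty$. Put

$$e=Ax-b,\qquad \mu=\lambda+\beta e,\qquad \kappa=\Big(\frac{2+\gamma}{4}-\alpha\Big)\beta,\qquad \delta=c-\kappa=\Big(\alpha-\frac\gamma2\Big)\beta .$$

Then $\tilde\lambda^k=y^k-\beta e^{k+1}+\kappa Ad^k$. By (7),

$$\theta(x^{k+1})-\theta(x)\le\langle y^k,e^{k+1}-e\rangle-\langle Pd^k,x^{k+1}-x\rangle.$$

Therefore $\Gamma_k:=L(x^{k+1},\lambda)-L(x,\tilde\lambda^k)$ satisfies

$$\begin{aligned}2\Gamma_k&\le2\langle y^k-\mu,e^{k+1}\rangle-2\langle Pd^k,x^{k+1}-x\rangle+2\kappa\langle Ad^k,e\rangle\\ &=E_k-E_{k+1}-R_k+2\kappa\langle Ad^k,e\rangle,\end{aligned}$$

where the equality is (8). Comparing the definitions of $E_k$ and $H$ gives

$$E_k=\|w^k-w\|_H^2+c\|e^k\|^2-\kappa\|e^k-e\|^2=\|w^k-w\|_H^2+\delta\|e^k\|^2+2\kappa\langle e^k,e\rangle-\kappa\|e\|^2.$$

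After substitution the terms containing $\kappa$ cancel, and

$$2\Gamma_k\le\|w^k-w\|_H^2-\|w^{k+1}-w\|_H^2-\big[R_k+\delta\langle e^k+e^{k+1},Ad^k\rangle\big].$$

Completing the square in $e^k+e^{k+1}$ shows that the bracket is at least

$$\|d^k\|_P^2-\frac{\delta^2}{4c}\|Ad^k\|^2=\tau r\|d^k\|^2-\tau_\alpha\beta\|Ad^k\|^2\ge0 .$$

Now sum over $k=0,\dots,T$, and use that $L$ is convex in $x$ and affine in $\lambda$. ■

This calculation also explains the term $(\alpha-\gamma/2)^2/(2-\gamma)$ in (3). It equals $\delta^2/(4c\beta)$ and arises only from replacing the $\mathcal E$-norm by the $H$-norm.

**Corollary 1.** *Assume (3) and let $w^*\in\Omega^*$. Put $\varsigma=2\|\lambda^*\|+1$ and $C=\max_{\|\lambda\|\le\varsigma}\|(x^*,\lambda)-w^0\|_H^2$. Then*

$$|\theta(x_T)-\theta(x^*)|\le\frac{C}{2(T+1)},\qquad\|Ax_T-b\|\le\frac{C}{2(T+1)(1+\|\lambda^*\|)} .$$

*Proof.* We use the standard argument, as in [1]. Taking $x=x^*$ in (10) and maximizing over $\|\lambda\|\le\varsigma$ gives

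$$\theta(x_T)-\theta(x^*)+\varsigma\|Ax_T-b\|\le \frac{C}{2(T+1)}.$$

By (5), $\theta(x_T)-\theta(x^*)\ge-\|\lambda^*\|\,\|Ax_T-b\|$. These two inequalities imply both bounds. ■

### 3.3 Nonergodic convergence rate

As in He and Yuan [7], we show that the squared step lengths are summable and nonincreasing. Both facts come from Lemma 2.

**Theorem 3.** *Assume (4) and let $c_0=\min\big\{1-\frac{(2+\gamma)\beta\rho}{4\tau r},\ \frac{2-\gamma}{2\gamma}\big\}>0$. Then, for every $w^*\in\Omega^*$ and every integer $t\ge0$,*

$$\|w^t-w^{t+1}\|_{\mathcal E}^2\le\frac{\|w^0-w^*\|_{\mathcal E}^2}{c_0(t+1)} .\tag{11}$$

*Under (3), the same bound holds in the $H$-norm with another positive constant, independent of $t$ and $w^*$.*

The last statement is [1, Theorem 3], where the step $w^t-w^{t+1}$ is written as $M(w^t-\tilde w^t)$.

*Proof.* The relations (6) are linear, so they also hold for the increments $d^k$, $Ad^k$, $\mu^{k+1}-\mu^k$ and $y^{k+1}-y^k$. Apply Lemma 2 to these sequences with $(x,\mu)=(0,0)$. The energy is now $\|w^{k+1}-w^k\|_{\mathcal E}^2$, and the right-hand side of (8) is

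$$2\langle g^{k+1}-g^k,x^{k+2}-x^{k+1}\rangle\ge0 .$$

Hence $\|w^{k+1}-w^k\|_{\mathcal E}$ is nonincreasing.

The parallelogram law gives $2\|e^{k+1}\|^2\le\|e^k+e^{k+1}\|^2+\|Ad^k\|^2$. Since $c+\frac{\gamma\beta}{2}=\frac{2+\gamma}{4}\beta$, we obtain

$$\begin{aligned}\|w^{k+1}-w^k\|_{\mathcal E}^2&=\|d^k\|_P^2+c\|Ad^k\|^2+\gamma\beta\|e^{k+1}\|^2\\ &\le\tau r\|d^k\|^2+\frac{\gamma\beta}2\|e^k+e^{k+1}\|^2\\ &\le\frac1{c_0}\big(\|d^k\|_P^2+c\|e^k+e^{k+1}\|^2\big).\end{aligned}$$

Summing (9) over $k=0,\dots,t$ and using that the step lengths are nonincreasing proves (11). The last statement follows because all norms on $\mathbb R^{n+m}$ are equivalent. ■

## 4 More discussions on DP-ALM

### 4.1 Optimality of condition (4)

The scalar example used in [1, 2, 6] extends to every $A\ne0$. Take $\theta=0$, $\mathbb X=\mathbb R^n$ and $b=0$, and suppose that $0<\tau r\le\frac{2+\gamma}{4}\beta\rho$. The polynomial

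$$q(z)=(z-1)^2+\frac{\beta\rho}{\tau r}\big((1+\gamma)z-1\big)$$

satisfies $q(-1)\le0$, so it has a real root $z\le-1$. Choose $v\neq0$ with $A^\top Av=\rho v$. Substitution shows that

$$x^k=z^kv,\qquad \lambda^k=\frac{\tau r(z-1)}{\rho}\,z^kAv$$

satisfies (2), and this sequence does not converge. Thus the bound on $\tau r$ in (4) cannot be relaxed, even to equality.

### 4.2 Linearized version of DP-ALM

Suppose the objective is $\theta+h$, where $h$ is convex and $\nabla h$ is Lipschitz continuous with constant $L_h>0$. The linearized method of [1] adds $\langle\nabla h(x^k),x\rangle$ to the subproblem in (2). We show that it converges to a saddle point of the new Lagrangian, provided that one exists and

$$0<\gamma<2,\qquad \tau r>\frac{2+\gamma}{4}\beta\rho+\frac{L_h}{2}.$$

The relations (6) are unchanged. The inclusions in (7) and (5) become $g^k-\nabla h(x^k)\in\partial f(x^{k+1})$ and $A^\top\lambda^*-\nabla h(x^*)\in\partial f(x^*)$. Put $u=\nabla h(x^k)-\nabla h(x^*)$. The Baillon–Haddad theorem [3, Corollary 18.17] states that $\langle u,x^k-x^*\rangle\ge\|u\|^2/L_h$. Together with monotonicity it gives the usual forward-backward estimate

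$$\langle g^k-A^\top\lambda^*,x^{k+1}-x^*\rangle\ge\langle u,x^{k+1}-x^*\rangle\ge\frac{\|u\|^2}{L_h}+\langle u,d^k\rangle\ge-\frac{L_h}{4}\|d^k\|^2 .$$

So (9) holds with $\|d^k\|_P^2$ replaced by $\|d^k\|_P^2-\frac{L_h}{2}\|d^k\|^2$, which is still a positive definite form in $d^k$. Since $\nabla h$ is continuous, the rest of the proof of Theorem 1 applies.

## 5 Concluding remarks

In the midpoint form, one step of DP-ALM has three parts, and each contributes one difference of squares. Their sum is the identity (8). Global convergence, the ergodic rate and the nonergodic rate follow by comparing the iterates with a saddle point, with an arbitrary point, and with their own shift. The argument relies on the dual update being affine, so it does not reprove the more general theorem of [2]. We have not treated the relaxed variant in [1, Section 4.2].

## Appendix: a multi-block extension

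Lemmas 1 and 2 and the proof of Theorem 1 remain valid if $\tau r\mathbf I$ is replaced by any symmetric matrix $S\succ\frac{2+\gamma}{4}\beta A^\top A$, with $0<\gamma<2$. The proximal term is then $\frac12\|x-x^k\|_S^2$.

For a separable problem with $A=(A_1,\dots,A_p)$, the choice $S=\operatorname{diag}(\tau r_1\mathbf I,\dots,\tau r_p\mathbf I)$ gives the parallel scheme in the appendix of [1]. Since $\|Ax\|^2\le p\sum_i\|A_ix_i\|^2$, the condition on $S$ holds when $r_i>\beta\rho(A_i^\top A_i)$ for all $i$ and $\tau>p(2+\gamma)/4$. In that case the scheme converges to a saddle point whenever one exists.
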